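# Relay Selection with Channel Probing When Only the Stochastic Order of the Relays Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the relay selection problem of Naveen and Kumar, a node holding a packet waits for relays to wake up, pays to probe their independent channels, and forwards the packet to a probed relay. The optimal policy is computed from the wake-up rate, the law of the relay locations and the law of the channel gain. We ask what a forwarder can achieve if it knows none of these, and can only tell which of two locations has the stochastically larger reward. Cost is the sum of the delay, the probing cost, and the shortfall of the reward from a known upper bound. We show that the best worst-case ratio to the fully informed optimum is exactly $2.1885\ldots$, the root $C>2$ of $(C-1)(C-2)e^C=2$. It is attained by keeping the relays awake, probing the best-located one at regular intervals, and relaxing the acceptance level linearly in time. More generally, when the locations form $d$ separately ordered classes, we determine the exact trade-off between the factor lost on delay and probing and the factor lost on shortfall. The guarantees hold for any number of relays and for every wake-up process whose intensity never increases. For arbitrary wake-up schedules and one class, the same policy has ratio below $4.71$.

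## I. Introduction

Consider a node in a sleep-wake cycling sensor network that has just received an alarm packet. Its neighbors wake up one at a time and announce their locations. A location says something about the quality of a relay, but the exact quality depends on a channel gain that is costly to measure. The node must decide how long to wait, whom to probe, and when to settle for the best relay found so far.

Naveen and Kumar [1] formulated this local problem so that the network would not have to be reconfigured whenever nodes fail or propagation changes. Their solution, however, still takes the local statistics as input. Node failures and seasonal foliage alter these statistics too, and a network that carries only rare alarms has few occasions to learn them.

One feature of the model survives such changes. Since the gains are identically distributed, the reward distributions are totally stochastically ordered [1, Lemma 5], and the order depends on geometry alone. This suggests our question: *how well can a forwarder do if this order is all that it knows?*

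Such a forwarder cannot tell whether a better relay exists. If one does, it also cannot tell whether to find it by waiting for a good location or by probing for a good channel. Estimation does not remove the difficulty, because the first evidence of a good relay may be the relay itself.

***Outline and Our Contributions:*** Section II gives the model and discusses related work. Section III analyzes a policy that we call RAMP, and Section IV proves a matching lower bound. Section V treats arbitrary wake-up schedules, and Section VI lists numerical values. Suppose the locations form $d$ ordered classes, where $d=1$ in [1], and put
$$A_d(B)=(d+1)\Big(1+\frac{e^{-B}}{B-1}\Big),\qquad B>1 .$$
Our contributions are as follows.

- If the wake-up intensity never increases, the mean cost of RAMP is at most $A_d(B)$ times the mean delay and probing cost of any informed policy, plus $B$ times its mean shortfall (Theorem 1).
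- No policy that knows only the order does better uniformly in the probing cost, even in the wake-up model of [1] (Theorem 2). Hence the best ratio is $2.1885\ldots$ for $d=1$, and no finite ratio is possible without an order (Corollary 1).
- For arbitrary wake-up times, RAMP stays within a constant factor of policies that know the whole schedule in advance (Theorem 3). We do not claim that this constant is optimal.

Section VII concludes. The lemmas are proved in the appendices.

## II. System Model: Relay Selection without Statistics

***Sleep-Wake Process:*** The packet arrives at time $0$. Relays wake up at times $0\le W_1\le W_2\le\cdots$. Relay $i$ announces its location $L_i$ and can be kept awake from then on. There is at least one relay, and finitely many wake up in any bounded interval.

In the model of [1], which we call the *standard model*, there are $N$ relays. The gaps between wake-ups are i.i.d. exponential with mean $\tau$, and the locations are i.i.d. with law $L$, independently of the gaps.

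More generally, we call the wake-up process *depleting* if after time $0$ it has a finite predictable intensity $\nu_t(d\ell)$, with $\nu_t\ge\nu_s$ as measures whenever $t\le s$. Having this intensity means that, for every non-negative predictable $f$,
$$\mathbb E\sum_{i:\,W_i>0}f(W_i,L_i)=\mathbb E\int_0^\infty\!\!\int f(t,\ell)\,\nu_t(d\ell)\,dt \tag{1}$$
(see [12, Ch. VIII]). The following processes are depleting:

- the standard model with $1\le N\le\infty$, where $\nu_t=L/\tau$ up to the last wake-up and $\nu_t=0$ afterwards;
- finitely many relays at fixed locations, with independent exponential wake-up times of arbitrary rates;
- a Poisson deployment of relays that wake periodically with independent uniform phases, together with one relay that is always on.

***Reward Structure:*** Given the entire wake-up process, the rewards $R_i\in[0,\overline r]$ are independent, and $R_i$ has distribution $F_{L_i}$. The locations are divided into $d\ge1$ *classes*. Within each class they are ranked, with ties allowed, and $F_\ell\ge_{st}F_{\ell'}$ whenever $\ell$ is ranked at least as high as $\ell'$. Nothing is assumed across classes.

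The reward in [1] has the *product form* $s_\ell G$. Here $s_\ell$ is a known function of progress and distance, and $G$ is a fixed power of the i.i.d. channel gain. Ranking by $s_\ell$ gives $d=1$ for every gain law. Larger $d$ allows, for instance, ground-level and mast-mounted relays with unrelated gain laws.

***Sequential Decision Problem:*** At any time the forwarder may probe an awake relay, which takes no time and costs $\delta>0$. It may also stop and forward the packet to a probed relay. Policies may be randomized. Let $D$ be the delay, $M$ the number of probes and $R$ the reward obtained. For a multiplier $\eta>0$, the objective in [1] is to minimize $\mathbb E[D]-\eta(\mathbb E[R]-\delta\,\mathbb E[M])$.

Write $\Delta=\eta\delta$, and call $X_i=\eta(\overline r-R_i)$ the *shortfall* of relay $i$. Adding the constant $\eta\overline r$ to the objective gives the mean of the non-negative *total cost*
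$$D+\Delta M+X ,$$
where $X$ is the shortfall of the chosen relay. We call $D+\Delta M$ the *search cost*.

***Uninformed Policies:*** An *instance* consists of a wake-up process and the distributions $\{F_\ell\}$. An *informed* policy may be tailored to the instance. An example is the optimal unrestricted policy GLB-OPT of [1]. An *uninformed* policy is given only $\eta$, $\delta$, $\overline r$, the classes and the rankings.

**Definition 1.** Let $A,B>0$. A policy $\pi_0$ is *$(A,B)$-competitive* on a set of instances if, for each of these instances and every informed policy $\pi$,
$$\mathbb E_{\pi_0}[D+\Delta M+X]\le A\,\mathbb E_\pi[D+\Delta M]+B\,\mathbb E_\pi[X].$$
It has *ratio* $C$ if it is $(C,C)$-competitive.

We keep two factors because the shortfall depends on the bound $\overline r$. If that bound is loose, one will want $B$ close to $1$.

***Related Work:*** With known distributions and all relays awake, the problem is Weitzman's Pandora's box problem [2]. With sequential arrivals it is the search and discovery problem, for which Greminger [3] obtained an optimal reservation-value policy using the branching bandits of Keller and Oldale [4]. Our Lemma 1 is a continuous-time form of their known payoff bound, proved by the amortization of Kleinberg, Waggoner and Weyl [5]. These policies all need the distributions.

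The closest distribution-free result that we know is due to Chawla et al. [6, Lemma 3.1 and Corollary 3.2]. Building on randomized ski rental [7], they show that when all boxes are present and their order is given, a stopping rule that uses no distributions loses a factor of at most $e/(e-1)$. This gives a constant ratio for one class of relays that are all awake at time $0$. It does not address the choice between waiting and probing, and Theorem 2 shows that the factor $e/(e-1)$ is unattainable once that choice is present.

Search through a single stream of offers with an unknown law was studied by Rothschild [8] with a prior, and by Schlag and Zapechelnyuk [9] without one. Our benchmark is the prior-independent one of Hartline, Johnsen and Shah [10], who give an approximation scheme for computing optimal ski-rental algorithms against it. Sharing effort equally among competing methods is an old device, familiar from universal search [11]. What we add is that the stochastic order lets a fixed probing schedule keep pace with the informed optimum, together with a stopping analysis that yields the exact constants.

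## III. The RAMP Policy: An Upper Bound

Fix $B>1$ and set
$$m=d+1,\qquad c=\frac m{B-1},\qquad A=A_d(B)=m+ce^{-B},\qquad q=\frac AB .$$

**Definition 2 (RAMP).** At each *tick* $t=\Delta,2\Delta,\ldots$, do the following.

1. In every class that has an awake unprobed relay, probe a highest-ranked such relay.
2. If the smallest shortfall found so far is at most $ct$, stop and forward the packet to that relay.

By rescaling time and shortfalls together, we assume $\Delta=1$ in this section and in Section V.

### A. A Bound on Informed Policies

Let $h_\ell(w)=\mathbb E[(w-X_\ell)^+]$, where $X_\ell$ is the shortfall of a relay at $\ell$. Within a class, a higher rank gives a pointwise larger $h_\ell$. Define the *reservation value* $\sigma_\ell$ by $h_\ell(\sigma_\ell)=q$, and note that $\sigma_\ell\ge q$. Write $\sigma_i=\sigma_{L_i}$ and $\kappa_i=\max\{X_i,\sigma_i\}$.

For $w\ge\sigma$ we have $(w-\max\{x,\sigma\})^+=(w-x)^+-(\sigma-x)^+$. Consequently, for all $w$,
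$$g_\ell(w):=(h_\ell(w)-q)^+=\mathbb E\big[(w-\max\{X_\ell,\sigma_\ell\})^+\big]. \tag{2}$$

For a depleting process, define the reservation value of waiting by $\alpha_0=0$ and
$$\alpha_t=\inf\Big\{w:\int g_\ell(w)\,\nu_t(d\ell)\ge q\Big\},\qquad t>0 .$$
The process $\alpha_t$ is predictable and non-decreasing, and $\alpha_t\ge q$ for $t>0$. It is infinite exactly when $\nu_t=0$. Otherwise, by continuity,
$$\int g_\ell(\alpha_t)\,\nu_t(d\ell)=q. \tag{3}$$
Finally, put
$$Y=\inf_i\ \max\{\kappa_i,\alpha_{W_i}\}. \tag{4}$$
These quantities appear only in the analysis.

**Lemma 1.** *For any wake-up process and any policy that chooses a relay $I$,*

*(i) $q\,\mathbb E[M]+\mathbb E[X]\ge\mathbb E[\kappa_I]$;*

*(ii) if the process is depleting, then $q\,\mathbb E[D+M]+\mathbb E[X]\ge\mathbb E[Y]$.*

*Proof:* See Appendix A. ∎

### B. Stopping: A Potential Function

Define
$$u(z)=\begin{cases}(m+ce^{qz-B})/q,&0\le z\le B/q,\\ cz,&z\ge B/q,\end{cases}\qquad U(t,w)=mt+w\,u(t/w).$$
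One may think of $U(t,w)$ as a budget for the total cost, given that RAMP is still searching at time $t$ and that the prevailing reservation value is $w$.

**Lemma 2.** *For $t\ge0$, $k\ge1$ and $0<w\le w'$:*

*(i) $u$ is non-decreasing, $u(0)=B$, and $u(z)\ge cz$;*

*(ii) $U(t,w')\le U(t,w)+B(w'-w)$;*

*(iii) $U(k,w)\le U(k-1,w)+q\,u(k/w)$.*

*Proof:* See Appendix B. ∎

For the analysis, let the probing continue forever. Let $b_k$ be the smallest shortfall found up to and including tick $k$, with $b_0=\infty$. RAMP stops at $K=\min\{k:b_k\le ck\}$. Denote its total cost by $\Gamma$.

The next lemma uses only this stopping rule. It holds for any way of selecting at most $d$ unprobed relays per tick, provided that some relay is eventually probed.

**Lemma 3.** *Let $Y$ be integrable, and let $q\le w_1\le w_2\le\cdots\le Y$, where $w_k$ is determined by the history just before the probes of tick $k$. Let $H_k$ be the largest $h_{L_i}(w_k)$ among the relays probed at tick $k$, or $0$ if there are none. Put $J=\min\{k:b_k\le\max\{ck,w_k\}\}$ and*
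$$\psi_k=\mathbf 1\{J\ge k,\ b_{k-1}>w_k\}\;u(k/w_k)\,(q-H_k).$$
*Then*
$$\mathbb E[\Gamma]\le B\,\mathbb E[Y]+\liminf_{n\to\infty}\sum_{k=1}^n\mathbb E[\psi_k].$$

*Proof:* The proof telescopes $U(k,w_k)$ up to tick $J$. See Appendix C. ∎

### C. Probing: The Role of the Stochastic Order

The order is used in only one way. Since RAMP probes the top relay of each class,
$$H_k\ge h_{L_i}(w_k)\quad\text{for every relay $i$ available for probing at tick $k$.} \tag{5}$$

We now choose the levels $w_k$. For $t>0$, give each relay with $W_i<t$ the value $X_i$ if it was probed strictly before $t$, and the value $\sigma_i$ otherwise. Let $\beta_t$ be the least of these values, or $\infty$ if there are none. Set $w_0=0$ and
$$w_k=\sup_{0<t\le k}\min\{\alpha_t,\beta_t\}. \tag{6}$$
The supremum is attained at a wake-up instant or a tick.

A relay with $W_i<t$ has $\kappa_i\ge\beta_t$, and a relay with $W_i\ge t$ has $\alpha_{W_i}\ge\alpha_t$. Hence $w_k\le Y$. Nothing is probed before time $1$, so $w_1\ge q$. Thus these levels satisfy the hypotheses of Lemma 3 whenever $Y$ is integrable.

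**Lemma 4.** *Suppose the wake-up process is depleting and $\mathbb E[Y]<\infty$. Under RAMP, with the levels (6), $\mathbb E[\psi_k]\le0$ for every $k$.*

*Proof:* A tick can have $\psi_k>0$ only if the whole preceding interval was spent waiting for a relay worth probing. By (3), the intervals in which such a relay does arrive make up for this. See Appendix D. ∎

**Theorem 1.** *For every $d\ge1$, $B>1$ and $\delta>0$, RAMP is $(A_d(B),B)$-competitive on all instances with $d$ classes and a depleting wake-up process.*

*Proof:* Let $\pi$ be an informed policy. We may assume that its mean cost is finite, so that $\mathbb E[Y]<\infty$ by Lemma 1. Lemmas 3, 4 and 1 then give
$$\mathbb E[\Gamma]\le B\,\mathbb E[Y]\le Bq\,\mathbb E_\pi[D+M]+B\,\mathbb E_\pi[X].$$
Since $Bq=A_d(B)$, the proof is complete. ∎

*Discussion:* The mechanism is clearest in the standard model with $N=\infty$ and $d=1$, where $\alpha_t$ equals a constant $\alpha\le Y$ for $t>0$. Let $r$ be the rate of wake-ups with $\sigma_\ell\le\alpha$. By (3), the mean of $h_\ell(\alpha)$ over these wake-ups is $q(1+1/r)$. The best relay of a unit interval is at least as good as the first such relay in it. Its mean value of $h_\ell(\alpha)$ is therefore at least
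$$(1-e^{-r})\,q\,(1+1/r)\ge q ,$$
because $e^r\ge1+r$. So a single probing rate serves for every $r$.

Lemma 3 with $w_k\equiv\alpha$ now shows that, in this case, the guarantee survives if only the best relay of the current interval and the best probed relay are kept awake. This is the two-relay limit imposed in the restricted class of [1].

## IV. Uninformed Policies: A Matching Lower Bound

Take $\eta=1$, $\overline r=2$, $\delta=\varepsilon$, $\tau=\varepsilon^2$ and $N=\lceil\varepsilon^{-3}\rceil$ in the standard model. Fix $\lambda>m$ and let $\varepsilon$ be small. There are locations $\ell_1,\ldots,\ell_d$, with $\ell_j$ in class $j$. One further location $\ell_0$ lies in class $1$ and is ranked above $\ell_1$.

We use a null instance $\mathcal I_\emptyset$, in which every shortfall is $1$, and $m$ alternatives $\mathcal I_0,\ldots,\mathcal I_d$, in which a few shortfalls are $0$ instead. In $\mathcal I_0$ these are found by waiting. In $\mathcal I_j$, $j\ge1$, they are found by probing class $j$. We give two constructions.

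***Known Location Law:*** In all the instances $L(\ell_0)=\varepsilon^{3/2}$, and the other locations share the remaining mass equally. In $\mathcal I_0$, a relay at $\ell_0$ has shortfall $0$ with probability $\lambda\sqrt\varepsilon$. In $\mathcal I_j$, $j\ge1$, a relay of class $j$ has shortfall $0$ with probability $\lambda\varepsilon$.

***Product-Form Rewards:*** Let $s_{\ell_0}=2$ and $s_{\ell_j}=1$ for $j\ge1$. In $\mathcal I_\emptyset$, locations are uniform on $\ell_1,\ldots,\ell_d$ and $G=1$. In $\mathcal I_0$, each relay is independently moved to $\ell_0$ with probability $\lambda\varepsilon^2$. In $\mathcal I_j$, $j\ge1$, locations are as in $\mathcal I_\emptyset$, but a relay of class $j$ has $G=2$ with probability $\lambda\varepsilon$. When $\ell_0$ is unoccupied, we formally assign it the reward $2$.

Both constructions respect the rankings.

**Lemma 5.** *Let $\mu=-\ln(1-\lambda\sqrt\varepsilon)/(m\sqrt\varepsilon)$. In either construction, suppose a policy has mean search cost $s<\infty$ in $\mathcal I_\emptyset$. Then its mean total cost, averaged over $\mathcal I_0,\ldots,\mathcal I_d$, is at least*
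$$\frac1\mu+\Big(1-\frac1\mu\Big)e^{-\mu s}.$$

*Proof:* See Appendix E. ∎

**Theorem 2.** *Fix $d\ge1$ and $A,B>0$. Suppose that for every $\delta>0$ some uninformed policy is $(A,B)$-competitive on the standard model with $d$ classes. Then $B>1$ and $A\ge A_d(B)$. The conclusion still holds in each of the following cases:*

*(i) the policy is told $N$, $\tau$ and $L$;*

*(ii) the policy is told $N$ and $\tau$, and need only be competitive for product-form rewards with known $s_\ell$ and gains that are i.i.d. within each class.*

*Proof:* Use the first construction for (i) and the second for (ii). In each case the information given to the policy is the same in all the instances. We let $\varepsilon\to0$ with $\lambda$ fixed.

In $\mathcal I_\emptyset$, an informed policy can take the first relay. So the competitive policy has $s+1\le A(\tau+\varepsilon)+B$, that is, $s\le B-1+o(1)$.

In $\mathcal I_0$, let an informed policy probe the relays at $\ell_0$ as they wake up. In $\mathcal I_j$, $j\ge1$, let it probe those of class $j$. It stops at the first zero shortfall. Failing that, it takes relay $N$, probing it if necessary.

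- In $\mathcal I_0$, each wake-up yields a zero with probability $\lambda\varepsilon^2$. Hence $\mathbb E[D]\le1/\lambda$. Also $\delta\,\mathbb E[M]=O(\sqrt\varepsilon)$.
- In $\mathcal I_j$, $j\ge1$, each wake-up yields a zero with probability at least $\lambda\varepsilon/(2d)$. Hence $\mathbb E[D]=O(\varepsilon)$. Also $\delta\,\mathbb E[M]\le1/\lambda+\varepsilon$.

In both cases $\mathbb E[X]\to0$ by the choice of $N$. The competitive policy therefore has mean cost at most $A/\lambda+o(1)$ in every alternative. Since $\mu\to\lambda/m$, Lemma 5 gives
$$A\ge m+(\lambda-m)\,e^{-\lambda(B-1)/m}\qquad\text{for every }\lambda>m .$$
If $B\le1$, the right side is unbounded in $\lambda$, which is impossible. If $B>1$, the choice $\lambda=mB/(B-1)$ gives $A\ge A_d(B)$. ∎

**Corollary 1.** *For $d$ classes, on the standard model or on all depleting processes, the best ratio that uninformed policies can guarantee for all $\delta>0$ is the unique $C_d>d+1$ with*
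$$(C_d-1)(C_d-d-1)\,e^{C_d}=d+1 .$$
*RAMP with $B=C_d$ attains it. If no ranking is given and the number of locations is unrestricted, no finite ratio can be guaranteed.*

*Proof:* The function $A_d$ decreases continuously from $\infty$ to $d+1$, and $C_d$ is its unique fixed point. Apply Theorems 1 and 2 with $A=B$. A policy that is given no ranking is subject to Theorem 2 for every $d$. ∎

*Discussion:* The two factors in $A_d(B)$ have different origins. The factor $d+1$ is paid for not knowing which of $d+1$ activities is useful: waiting, or probing one of the $d$ classes. The factor $1+e^{-B}/(B-1)$ is paid for not knowing whether any of them is. RAMP is deterministic and estimates nothing, so neither randomization nor learning during the hop can improve the worst case.

## V. Arbitrary Wake-Up Schedules

A fixed number of periodically waking relays, as in the simulations of [1], does not give a depleting process. RAMP still has a constant ratio in that setting.

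**Theorem 3.** *For $d$ classes and any wake-up process, RAMP with $B=C_d$ has ratio at most*
$$C_d+m+e\,(C_d-m),$$
*which is less than $4.71$ for $d=1$. This holds even against informed policies that know all wake-up times and locations in advance.*

*Proof:* Condition on the wake-up times and locations. Here $q=1$. Replace $\alpha_t$ by $t$ in (4) and (6). Then $Y$ is bounded, and $1\le w_1\le w_2\le\cdots\le Y$ as before. Since $D\ge W_I$, Lemma 1(i) shows that every policy has mean total cost at least $\mathbb E[W_I+\kappa_I]\ge\mathbb E[Y]$.

Suppose $\beta_k\le k$, so that $\beta_k\le w_k$. Then either $b_{k-1}\le w_k$, or some unprobed awake relay has $\sigma_i\le w_k$, in which case $H_k\ge1$ by (5). Either way $\psi_k\le0$.

Suppose instead that $\beta_k>k$. Then $w_k=k\le Y$ and $\psi_k\le u(1)$. There are at most $Y$ such ticks.

Lemma 3 now gives $\mathbb E[\Gamma]\le(C_d+u(1))\,\mathbb E[Y]$. Finally, $u(1)=m+ce^{1-C_d}=m+e(C_d-m)$. ∎

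## VI. Numerical Values

For one class, the optimal trade-off takes the following rounded values.

| Shortfall factor $B$ | 1.1 | 1.5 | 2 | 2.189 | 3 |
|---|---|---|---|---|---|
| Search factor $A_1(B)$ | 8.657 | 2.893 | 2.271 | 2.189 | 2.050 |
| Slope $c$ | 20 | 4 | 2 | 1.683 | 1 |

The optimal ratios are $C_1\approx2.189$, $C_2\approx3.068$ and $C_3\approx4.024$. In the setting of [1], the rule attaining $C_1$ is thus to probe the best-located unprobed relay every $\eta\delta$ time units, and to stop once the best shortfall is at most about $1.683$ times the elapsed time.

## VII. Conclusion

We asked how much a forwarder loses if it knows only the stochastic order of the relay locations. For depleting wake-up processes, including the model of [1], we found the exact worst-case trade-off between search cost and shortfall. A periodic probing rule with a linear acceptance level attains it.

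Three cases remain open. Our lower bound lets the probing cost tend to zero, so smaller constants may be possible when $\delta/\overline r$ is fixed. It also does not cover a forwarder that knows both the location law and the product form of the rewards. Finally, we have not determined the best ratio for arbitrary schedules.

## Appendix A: Proof of Lemma 1

We generate the rewards, and any randomization of the policy, from seeds that are independent of the wake-up process. Adding these seeds to the history at time $0$ leaves the intensity unchanged. Thus (1) also applies to predictable integrands that depend on probe results.

*Part (i).* Given the wake-up process, the event that relay $i$ is probed is independent of $X_i$. Since $h_{L_i}(\sigma_i)=q$ and the chosen relay has been probed,
$$q\,\mathbb E[M]=\mathbb E\sum_i\mathbf 1\{i\text{ is probed}\}\,(\sigma_i-X_i)^+\ge\mathbb E[(\sigma_I-X_I)^+].$$
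Now add $\mathbb E[X_I]$ to both sides.

*Part (ii).* Given the wake-up process, the event $\{W_i\le D\}$ is also independent of $X_i$. The process $\mathbf 1\{t\le D\}$ is predictable. Using (3), (1) and (2) in turn,
$$\begin{aligned}
q\,\mathbb E[D]&\ge\mathbb E\int_0^D\!\!\int g_\ell(\alpha_t)\,\nu_t(d\ell)\,dt
=\mathbb E\sum_{i:\,0<W_i\le D}g_{L_i}(\alpha_{W_i})\\
&=\mathbb E\sum_{i:\,0<W_i\le D}(\alpha_{W_i}-\kappa_i)^+\ \ge\ \mathbb E[(\alpha_{W_I}-\kappa_I)^+].
\end{aligned}$$
The inner integral is $0$ when $\nu_t=0$, and the last step uses $\alpha_0=0$ when $W_I=0$. Adding Part (i) gives the lower bound $\mathbb E[\max\{\kappa_I,\alpha_{W_I}\}]\ge\mathbb E[Y]$. ∎

## Appendix B: Proof of Lemma 2

Since $m+c=cB$, both branches of $u$ have value $cB/q$ and slope $c$ at $z=B/q$. So $u$ is continuously differentiable, increasing and convex, and it lies above its tangent $cz$. Also $u(0)=A/q=B$. This proves (i).

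With $z=t/w$, convexity gives $\partial_wU=u(z)-zu'(z)\le u(0)=B$. This proves (ii).

On the first branch, $m+u'(z)=q\,u(z)$. On the second, $m+u'(z)=cB\le qcz=q\,u(z)$. Hence, for $t\le k$,
$$\partial_tU=m+u'(t/w)\le q\,u(t/w)\le q\,u(k/w).$$
Integrating over $[k-1,k]$ proves (iii). ∎

## Appendix C: Proof of Lemma 3

Some relay is eventually probed, so $J\le K<\infty$. Each tick costs one unit of delay and at most $d$ probes, so $\Gamma\le mK+b_K$. If $1\le k\le K$ and $b_k<\infty$, then $K\le\max\{k,\lceil b_k/c\rceil\}\le k+b_k/c$. As $1+m/c=B$, we obtain
$$\Gamma\le mk+Bb_k\qquad(1\le k\le K). \tag{7}$$

Set $w_0=0$ and $\Phi_0=0$. Put $\Phi_k=U(k,w_k)$ for $1\le k<J$, and $\Phi_J=\Gamma$. Write $u_k=u(k/w_k)$. Among the relays probed at tick $k$, select one attaining $H_k$ before its shortfall is seen. Let $X_k^*$ be that shortfall, or $\infty$ if no relay is probed.

We claim that, for $1\le k\le J$,
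$$\Phi_k-\Phi_{k-1}\le B(w_k-w_{k-1})+\mathbf 1\{b_{k-1}>w_k\}\,u_k\big(q-(w_k-X_k^*)^+\big). \tag{8}$$
By Lemma 2(ii), or by $U(0,w_1)=Bw_1$ when $k=1$,
$$U(k-1,w_k)\le\Phi_{k-1}+B(w_k-w_{k-1}). \tag{9}$$

Suppose first that $b_{k-1}\le w_k$. Then $k\ge2$ and $J=k$. By (7) and $u\ge B$,
$$\Phi_k=\Gamma\le m(k-1)+Bw_k\le U(k-1,w_k),$$
and (8) follows from (9).

Now suppose that $b_{k-1}>w_k$. By (9) and Lemma 2(iii), it suffices to show that
$$\Phi_k\le U(k,w_k)-u_k(w_k-X_k^*)^+=mk+u_k\min\{w_k,X_k^*\}. \tag{10}$$
Note that $b_k\le X_k^*$. There are three cases.

- If $b_k\le w_k$, then $J=k$ and $b_k\le\min\{w_k,X_k^*\}$. So (10) follows from (7) and $u_k\ge B$.
- If $w_k<b_k\le ck$, then $J=K=k$ and $X_k^*>w_k$. Lemma 2(i) gives $\Gamma\le mk+ck\le mk+u_kw_k$.
- If $b_k>\max\{w_k,ck\}$, then $k<J$ and $X_k^*>w_k$. So (10) holds with equality.

This proves (8).

Sum (8) over $k\le\min\{J,n\}$ and take expectations. The terms are integrable because $u_k\le u(k/q)$ and $w_k\le Y$. The history just before the probes of tick $k$ determines $w_k$, $b_{k-1}$ and the event $\{J\ge k\}$. Given that history, $(w_k-X_k^*)^+$ has mean $H_k$. Therefore
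$$\mathbb E[\Phi_{\min\{J,n\}}]\le B\,\mathbb E[Y]+\sum_{k=1}^n\mathbb E[\psi_k].$$
The variables $\Phi_{\min\{J,n\}}$ are non-negative and converge to $\Gamma$. Fatou's lemma completes the proof. ∎

## Appendix D: Proof of Lemma 4

Fix $k$ and work on the event $\{J\ge k\}$. This event is determined at time $k-1$, and it implies $b_{k-1}>w_{k-1}$.

Call a time $t\in(k-1,k]$ *idle* if $\alpha_t<\beta_t$. On this interval $\alpha_t$ is non-decreasing and $\beta_t$ is non-increasing, so the idle times form an initial segment. Call relay $i$ a *hit* if $W_i$ is idle and $\sigma_i\le\alpha_{W_i}$. No later time in the interval is then idle, so there is at most one hit.

For idle $t$, put
$$v_t=u\big(k/\max\{w_{k-1},\alpha_t\}\big).$$
This is non-increasing in $t$ and is at most $u(k/q)$. We claim that
$$\psi_k\le q\int_{t\text{ idle}}v_t\,dt-\sum_{i:\,W_i\text{ idle}}v_{W_i}\,g_{L_i}(\alpha_{W_i}). \tag{11}$$
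Only a hit can contribute to the sum, since $g_\ell(w)=0$ for $w<\sigma_\ell$.

*Case 1: some relay $i$ is a hit.* Let $t=W_i$. Within the interval, $\min\{\alpha_s,\beta_s\}$ equals $\alpha_s$ for $s\le t$, and is at most $\sigma_i\le\alpha_t$ for $s>t$. Hence $w_k=\max\{w_{k-1},\alpha_t\}$. Since $\alpha_t<\beta_t\le b_{k-1}$, we have $w_k<b_{k-1}$. By (5),
$$H_k\ge h_{L_i}(\alpha_t)=q+g_{L_i}(\alpha_t).$$
Thus $\psi_k\le-v_t\,g_{L_i}(\alpha_t)$, which implies (11).

*Case 2: there is no hit, and $k$ is idle.* The whole interval is idle, and $w_k=\max\{w_{k-1},\alpha_k\}$. So $\psi_k\le q\,v_k\le q\int_{k-1}^kv_t\,dt$.

*Case 3: there is no hit, and $k$ is not idle.* Here $\beta_k\le w_k$. So either $b_{k-1}\le w_k$, or some unprobed awake relay has $\sigma_i\le w_k$, in which case $H_k\ge q$ by (5). Either way $\psi_k\le0$.

This proves (11).

The process $\beta_t$ is adapted and left-continuous. Hence
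$$f(t,\ell)=\mathbf 1\{J\ge k\}\,\mathbf 1\{t\text{ idle}\}\,v_t\,g_\ell(\alpha_t)$$
is predictable. At idle times $\alpha_t$ is finite, so (3) applies. By (1) and (3), the two terms on the right of (11), multiplied by $\mathbf 1\{J\ge k\}$, have the same finite mean. Since $\psi_k=0$ when $J<k$, we conclude that $\mathbb E[\psi_k]\le0$. ∎

## Appendix E: Proof of Lemma 5

We assign prices to certain *steps* of a run.

- For $j\ge1$, a step of type $j$ is a probe of a relay of class $j$. Its price is $\varepsilon$.
- In the first construction, a step of type $0$ is a wake-up at $\ell_0$, with price $\sqrt\varepsilon$. In the second, it is any wake-up, with price $\varepsilon^2$.

In every instance, the intensity of type-$0$ steps is at most the reciprocal of their price. By (1), the mean search cost is therefore at least the mean total price of the steps taken before stopping.

We obtain $\mathcal I_j$ from $\mathcal I_\emptyset$ by *marking* each type-$j$ step independently, with probability $\lambda$ times its price. A mark gives the relay concerned shortfall $0$. For type $0$ in the second construction, it does so by moving the relay to $\ell_0$. Use the same wake-up times and policy randomization in both instances. The two runs then agree until the first marked step is taken.

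Condition on the run in $\mathcal I_\emptyset$. Suppose it has $n\le2N$ steps. Let $S_i$ be the total price of the first $i$ steps, and let $S_{i,j}$ be the part due to type $j$. Every price $p$ is at most $\sqrt\varepsilon$, so concavity of the logarithm gives $1-\lambda p\ge e^{-m\mu p}$. In $\mathcal I_j$, the first $i$ steps are thus all unmarked with probability at least $e^{-m\mu S_{i,j}}$. By convexity,
$$\frac1m\sum_{j=0}^de^{-m\mu S_{i,j}}\ge e^{-\mu S_i}.$$

Step $i$ is taken in $\mathcal I_j$ if no earlier step is marked. If no step is marked, the policy ends with shortfall $1$. So the conditional mean of total price plus shortfall, averaged over $j$, is at least
$$\sum_{i=1}^n(S_i-S_{i-1})\,e^{-\mu S_{i-1}}+e^{-\mu S_n}\ \ge\ \int_0^{S_n}e^{-\mu x}\,dx+e^{-\mu S_n}=\frac1\mu+\Big(1-\frac1\mu\Big)e^{-\mu S_n}.$$
Since $\mu\ge\lambda/m>1$, the last expression is convex and decreasing in $S_n$. As $\mathbb E[S_n]\le s$, Jensen's inequality completes the proof. ∎
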